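# The Dimension Threshold for the Uniform-in-Bandwidth Nearest-Neighbor Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the line, Ouadah showed that the maximal relative random error of the nearest-neighbor density estimator with $n\lambda$ neighbors is equivalent to $\{2\log(1/\lambda)/(n\lambda)\}^{1/2}$, in probability and uniformly over $\lambda\in[a_n,b_n]$. We determine how far this law extends when the dimension $d$ grows with $n$. We assume that the density is asymptotically constant on each window, that the estimation set does not have too small a probability, and that $b_n\to0$ and $na_n/(\log n+d\log d)\to\infty$. For every convex window, the correct law adds to $\log(1/\lambda)$ an explicit affine invariant of the window. Up to $O(d)$, this invariant ranges from $\frac12d\log d$, for Euclidean balls, to $d\log d$, for cubes. The original law therefore holds if and only if $d\log d=o(\log(1/b_n))$. No star-shaped window improves on the Euclidean ball. For convex windows, our lower bound on the bandwidth is also necessary for uniform relative consistency.

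AMS 2020 Classification: 62G07, 62G20, 60F10, 60D05, 52A40.

Keywords and phrases: Nearest-neighbor estimator, uniform-in-bandwidth limit laws, growing dimension, polar projection body, convergence in probability.

## 1 Introduction and Results

We study the *nearest-neighbor* [NN] density estimator in a dimension $d=d_n\ge1$ which may depend on the sample size. For each $n$, let $X_1,\dots,X_n$ be independent and identically distributed [iid] in $\mathbb R^d$, with law $P$, density $f$ and empirical measure $P_n$. Write $|\cdot|$ for volume and $\#$ for cardinality.

Let $K\subset\mathbb R^d$ be a compact set of volume 1 which contains the origin. Except in Theorem 2, $K$ is convex. The usual choice is a ball for some norm. For $0<\lambda<1$, put

$$R_{n,\lambda}(x):=\inf\{h>0:P_n(x+hK)\ge\lambda\},\qquad R_\lambda(x):=\inf\{h>0:P(x+hK)\ge\lambda\}.\tag{1}$$

The NN estimator (see Loftsgaarden and Quesenberry [16]) and its centering are

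$$f_{n,\lambda}(x):=\frac{\lambda}{R_{n,\lambda}(x)^d},\qquad M_\lambda(x):=\frac{\lambda}{R_\lambda(x)^d},\tag{2}$$

with $\inf\emptyset=\infty$, $\lambda/\infty=0$ and $\lambda/0=\infty$. Let $I$ be a Borel set on which $f>0$. Like $d$, the objects $K$, $f$ and $I$ may depend on $n$. Set

$$T_n^\pm(\lambda):=\Big\{\frac{n\lambda}{2\log(1/\lambda)}\Big\}^{1/2}\sup_{x\in I}\pm\Big\{\frac{f_{n,\lambda}(x)-M_\lambda(x)}{f(x)}\Big\}.\tag{3}$$

Take $d=1$, a fixed compact interval $I$, and a fixed density which is continuous and positive near $I$. Ouadah [19] proved that, if $\mathcal H_n=[a_n,b_n]$ with $b_n\to0$ and $na_n/\log n\to\infty$, then

$$\sup_{\lambda\in\mathcal H_n}|T_n^\pm(\lambda)-1|=o_{\mathbb P}(1).\tag{4}$$

The constant in (4) is the same for one-sided and centered windows, and the bandwidths cover the whole range of consistency. We find the dimensions for which this universality persists, and the law which replaces it beyond them.

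Given $b_n\to0$, we use the following substitutes for continuity and positivity of $f$.

**(H.1)** $\ \sup\big\{|f(y)/f(x)-1|:\ x\in I,\ y\in x+hK,\ h>0,\ h^df(x)\le4b_n\big\}\to0$.

**(H.2)** $\ \log(1/P(I))=o\big(\log(1/b_n)+d\log d\big)$.

The second condition holds whenever $P(I)\ge c^d$ for a constant $c>0$.

The window enters through the norm

$$\|z\|_*:=\|z\|_2\,\mathrm{vol}_{d-1}(K|z^\perp),\tag{5}$$

where $K|z^\perp$ is the orthogonal projection of $K$ along $z$, and $\mathrm{vol}_0:=1$. The unit ball $\Pi^*K$ of this norm is the *polar projection body* of $K$. Define

$$\Theta(K):=\log\frac{2^d}{|\Pi^*K|},\qquad \ell_n(\lambda):=\log(1/\lambda)+\Theta(K).\tag{6}$$

The number $\Theta(K)$ is invariant under volume-preserving affine maps. It equals $\log d!$ for a cube, and vanishes when $d=1$.

**Theorem 1** *Let $K$ be convex, and let $\mathcal H_n=[a_n,b_n]$, where $0<a_n\le b_n<1$ and*

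$$b_n\to0,\qquad \frac{na_n}{\log n+d\log d}\to\infty.\tag{7}$$

*Under (H.1–2), as $n\to\infty$,*

$$\sup_{\lambda\in\mathcal H_n}\left|\Big\{\frac{n\lambda}{2\ell_n(\lambda)}\Big\}^{1/2}\sup_{x\in I}\pm\Big\{\frac{f_{n,\lambda}(x)-M_\lambda(x)}{f(x)}\Big\}-1\right|=o_{\mathbb P}(1).\tag{8}$$

**Corollary 1** *Under the assumptions of Theorem 1, uniformly over $\lambda\in\mathcal H_n$,*

$$(1+o_{\mathbb P}(1))\Big\{1+\frac{d\log d}{2\log(1/\lambda)}\Big\}^{1/2}\le T_n^\pm(\lambda)\le(1+o_{\mathbb P}(1))\Big\{1+\frac{d\log d}{\log(1/\lambda)}\Big\}^{1/2}.\tag{9}$$

*Hence, whatever the convex windows, (4) holds if and only if*

$$d\log d=o(\log(1/b_n)).\tag{10}$$

*If $K$ is a ball for the $\ell^p$ norm, with $1\le p=p_n\le\infty$, then, uniformly over $\lambda\in\mathcal H_n$,*

$$T_n^\pm(\lambda)=(1+o_{\mathbb P}(1))\Big\{1+\frac{d\log(d\min(p,d))}{2\log(1/\lambda)}\Big\}^{1/2}.\tag{11}$$

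*In particular, both bounds in (9) are attained.*

The lower bound cannot be avoided by giving up convexity, for instance by taking $p<1$.

**Theorem 2** *Let $K$ be any compact set of volume 1 which is star-shaped about the origin. Under (7) and (H.1–2), for each $\varepsilon>0$,*

$$\mathbb P\left(T_n^\pm(\lambda)\ge(1-\varepsilon)\Big\{1+\frac{d\log d}{2\log(1/\lambda)}\Big\}^{1/2}\ \text{ for all }\lambda\in\mathcal H_n\right)\to1.$$

Our last result shows that the condition on $a_n$ in (7) cannot be weakened.

**Theorem 3** *Let $K$ be convex. Assume (H.1–2), with $b_n\to0$ and $nb_n/(\log n+d\log d)\to\infty$. Let $1/n\le\lambda_n\le b_n$.*

*(i) If $n\lambda_n/\ell_n(\lambda_n)\to c\in(0,\infty)$, then*

$$\inf_{x\in I}\frac{f_{n,\lambda_n}(x)}{f(x)}\xrightarrow{\mathbb P}\rho_-,\qquad \sup_{x\in I}\frac{f_{n,\lambda_n}(x)}{f(x)}\xrightarrow{\mathbb P}\rho_+,$$

*where $\rho_-<1<\rho_+$ are the roots of $\log\rho+1/\rho-1=1/c$.*

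*(ii) If $n\lambda_n/\ell_n(\lambda_n)\to0$, the infimum tends to 0 in probability.*

*(iii) We have $\sup_{x\in I}|f_{n,\lambda_n}(x)/f(x)-1|=o_{\mathbb P}(1)$ if and only if $n\lambda_n/(\log n+d\log d)\to\infty$.*

**Remark 1** 1° Suppose that $d,K,f,I$ are fixed, that $I$ is compact with positive volume, and that $f$ is continuous and positive near $I$. Then (H.1–2) hold for every $b_n\to0$. The choices $K=[0,1]$ and $K=[-\frac12,\frac12]$ give the theorem of [19]. The half-open windows used there yield the same suprema almost surely.

2° Assumption (H.1) restricts the dimension in terms of $b_n$. Both assumptions hold in each of the following cases, in all of which $d=O(\log n)$ under (7).

- The law $P$ is uniform on the convex set $K$, $I=K/2$, and $4b_n\le2^{-d}$.
- The set $K$ is the unit ball of a norm, $I=K/2$, and $b_n^{1/d}\to0$. On $K$, the densities are bounded below by a positive constant and have a common modulus of continuity for that norm.
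- The law $P$ is standard normal, $K$ is a centered Euclidean ball, $I=\{\|x\|_2\le\sqrt d\}$, and $d\,b_n^{1/d}\to0$. Indeed, $P(I)\ge1/2$, and $\|y-x\|_2=O(\sqrt d\,b_n^{1/d})$ in (H.1).

3° Let $\lambda=b_n=n^{-\alpha}$ with $0<\alpha<1$, and let $d\sim\kappa\log n/\log\log n$ with $\kappa>0$. Under (H.1–2), the constant 1 in (4) becomes $\{1+\kappa/(2\alpha)\}^{1/2}$ for Euclidean neighbors, and $\{1+\kappa/\alpha\}^{1/2}$ for max-norm neighbors. The first value applies to the normal example above when $\kappa<\alpha$.

4° Since the bounds are uniform in $\lambda$, they also apply to any data-driven global bandwidth with values in $\mathcal H_n$.

In fixed dimension, consistency and rates for NN estimators were studied by Devroye and Wagner [8], Mack [17] and Zhao and Lai [26], among others. On the line, exact laws were obtained by Deheuvels and Mason [6] and Viallon [24], and (4) rests on the work of Deheuvels and Ouadah [7]. Exact multivariate laws for kernel estimators and local empirical processes are given by Giné and Guillou [12], Mason [18] and Deheuvels [5]. In these results $d$ is fixed, so a term such as $\Theta(K)$ is invisible.

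Bounds which are explicit in $d$ follow from Vapnik–Chervonenkis theory (see Chaudhuri and Dasgupta [3], Dasgupta and Kpotufe [4]). For Euclidean balls, they give a relative random error $O(\{d\log n/(n\lambda)\}^{1/2})$ once $n\lambda$ is at least of order $d\log n$. The underlying inequalities need no assumption on $P$. Under (H.1–2), our results replace the product $d\log n$ by the sum $\log(1/\lambda)+\Theta(K)$, with an exact constant and a matching lower bound. We know of no earlier exact law of this kind in growing dimension.

The closest geometric results concern coverings. In fixed dimension, Janson [13] showed that the shape of the window affects the largest empty window only through an additive constant. The scale $d\log d$ appears in Erdős and Rogers [10], and the factor $\frac12$ for balls in Dumer [9]. Bukh, Gao, Liu, Pikhurko and Sun [2] showed that random periodic coverings need density at least $(\frac12+o(1))d\log d$ for every convex body, and $(1+o(1))d\log d$ for the cube. They also bounded the multiplicity of coverings by balls. The extreme values in (9) correspond to theirs, and (8) identifies the value for each convex body.

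The proof in [19] uses the quantile process, which is not available here. We count windows instead. About $\exp\{\Theta(K)+O(d)\}$ windows with nearly uncorrelated counts can share a point, which is the source of the new term. The tools are gathered in §2.1 and §2.2. Theorem 1 and Corollary 1 are proved in §2.3 and §2.4, and Theorems 2 and 3 in §2.5.

## 2 Proofs

Throughout, $b_n\to0$, (H.1–2) hold, and $n$ is large. We abbreviate

$$k:=n\lambda,\qquad \ell:=\ell_n(\lambda),\qquad \nu(A):=n\{P_n(A)-P(A)\}.$$

All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the bandwidths and locations considered. Outer probability is understood where measurability is in doubt.

### 2.1 Some Useful Facts

Let $\omega_d$ be the volume of the Euclidean unit ball, and let $\mathbb B$ be the centered Euclidean ball of volume 1. The three inequalities below are due, in order, to Zhang [25], Petty [20], and Rogers and Shephard [21] (see also Schneider [23]).

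**Fact 1** *For each convex body $K\subset\mathbb R^d$ of volume 1,*

$$\binom{2d}{d}d^{-d}\le|\Pi^*K|\le|\Pi^*\mathbb B|=(\omega_d/\omega_{d-1})^d,\qquad |K-K|\le4^d.$$

The ratio $\omega_d/\omega_{d-1}=\int_{-1}^1(1-t^2)^{(d-1)/2}dt$ is at most 2 and has exact order $d^{-1/2}$. Therefore

$$0\le\Theta(\mathbb B)\le\Theta(K)\le d\log d,\qquad \Theta(\mathbb B)=\tfrac12d\log d+O(d).\tag{12}$$

It follows that, uniformly over $\lambda\le3b_n$,

$$\ell\to\infty,\qquad d=O(\ell/\log\ell),\qquad d\log d=O(\ell),\qquad \log(1/P(I))=o(\ell).\tag{13}$$

The second relation is obvious when $d\le\sqrt\ell$, and follows from $\ell\ge\Theta(\mathbb B)$ otherwise. The last two then follow from (12) and (H.2).

The next estimate goes back to Schmuckenschläger [22]. We include its short proof.

**Lemma 1** *For convex $K$, the function $g(z):=|K\cap(K+z)|$ satisfies*

$$1-\|z\|_*\le g(z)\le\exp(-\|z\|_*).$$

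*In particular, $\Pi^*K\subset K-K$.*

**Proof.** Let $z\ne0$, and let $m(y)$ be the length of the chord of $K$ parallel to $z$ above $y\in K|z^\perp$. For $t\ge0$,

$$g(tz)=\int_{K|z^\perp}(m(y)-t\|z\|_2)_+\,dy.$$

This gives the lower bound, and shows that $t\mapsto g(tz)$ has right derivative $-\|z\|_*$ at 0. By the Brunn–Minkowski inequality, $g$ is log-concave, which gives the upper bound. Finally, $\|z\|_*<1$ implies $g(z)>0$, and hence $z\in K-K$. □

We shall also use the following case of Theorems 1.1 and 1.2 of Klein and Rio [14].

**Fact 2** *Fix a sign, and let $Z$ be the maximum of $\pm\nu(A)$ over a finite family of Borel sets with $P(A)\le\lambda$. For $u>0$,*

$$\mathbb P(|Z-\mathbb EZ|\ge u)\le2\exp\Big(-\frac{u^2}{2k+4\mathbb EZ+3u}\Big).$$

### 2.2 Counting Windows

For $x\in I$ and $\lambda\le3b_n$, call $A_{x,\lambda}:=x+R_\lambda(x)K$ a *window*. By (H.1), $P(A_{x,\lambda})=\lambda$, and these sets increase with $\lambda$. Moreover, for $y\in A_{x,\lambda}$ and $\mu\le3b_n$,

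$$f(y)=(1+o(1))f(x),\qquad R_\lambda(x)^d=(1+o(1))\frac{\lambda}{f(y)},\tag{14}$$

$$R_\mu(x)^d-R_\lambda(x)^d=(1+o(1))\frac{\mu-\lambda}{f(x)}.\tag{15}$$

A *bracket of size $r$* is a pair of Borel sets $A^-\subset A^+$ with $P(A^+\setminus A^-)\le r$. It covers all sets lying between $A^-$ and $A^+$.

**Lemma 2** *Let $K$ be convex, and fix $0<\varepsilon\le1$. For all large $n$, all $\lambda\le2b_n$ and all $0<\delta\le1$, the following hold.*

*(i) There is a set $S\subset I$ with $\#S\le e^{\ell}(24/\varepsilon)^d$ such that each $x\in I$ satisfies $P(A_{x,\lambda}\triangle A_{x',\lambda})\le\varepsilon\lambda$ for some $x'\in S$.*

*(ii) The class $\mathcal A_\lambda:=\{A_{x,\mu}:x\in I,\ \lambda\le\mu\le3\lambda/2\}$ is covered by at most $\lambda^{-1}(160d/\delta)^{d+1}$ brackets of size $\delta\lambda$.*

*(iii) There is a finite set $S\subset I$ with $\#S\ge\frac14P(I)e^\ell\{2\log(4/\delta)\}^{-d}$ such that $P(A_{x,\lambda}\cap A_{x',\lambda})\le\delta\lambda$ for distinct $x,x'\in S$.*

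**Proof.** For (i) and (ii), we use the following observation. If the sets of a family have probability at least $\lambda$, and no point belongs to more than $N$ of them, then the family has at most $N/\lambda$ members. This follows by integrating the sum of their indicators.

(i) Consider any $S\subset I$ such that $P(A_{x,\lambda}\triangle A_{x',\lambda})>\varepsilon\lambda$ for distinct $x,x'\in S$. Fix $y$ such that $S_y:=\{x\in S:y\in A_{x,\lambda}\}$ is nonempty, and put $h:=\sup_{x\in S_y}R_\lambda(x)$.

By (14), $h^d=(1+o(1))\lambda/f(y)$, and $A_{x,\lambda}$ fills a fraction $1-o(1)$ of $x+hK$ for each $x\in S_y$. For distinct $x,x'\in S_y$, Lemma 1 thus gives

$$\varepsilon\lambda<(1+o(1))\lambda\{2\|x-x'\|_*/h+o(1)\},$$

so that $\|x-x'\|_*>\varepsilon h/3$. The sets $x+(\varepsilon h/6)\Pi^*K$, $x\in S_y$, are therefore disjoint. Since $S_y\subset y-hK$ and $\Pi^*K\subset K-K$, they lie in $y+2h(K-K)$. Comparing volumes, we get

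$$\#S_y\le\frac{8^d}{(\varepsilon/6)^d|\Pi^*K|}=e^{\Theta(K)}(24/\varepsilon)^d.$$

The observation now bounds $\#S$, and a maximal $S$ has the required property.

(ii) The function $z\mapsto|K\cap(2z-K)|$ vanishes outside $K$ and has integral $2^{-d}$. Hence there is a $z_0\in K$ such that, with $K_1:=K-z_0$, the symmetric body $K_0:=K_1\cap(-K_1)$ has volume at least $2^{-d}$.

Put $\eta:=\delta/(20d)$ and $h_m:=(1+\eta)^m$ for $m\in\mathbb Z$. Write each member of $\mathcal A_\lambda$ as $w+hK_1$. Call $w$ its *center*, and say that it has *type* $m$ if $h_m\le h<h_{m+1}$. Call a subfamily *separated* if the centers of distinct members of the same type $m$ satisfy $w-w'\notin\eta h_mK_0$.

Consider the members of a separated family which contain a given point $y$. By (14), their volumes lie between $\lambda/(2f(y))$ and $2\lambda/f(y)$. They therefore have at most $2+2\log4/(d\eta)\le58/\delta$ types. For those of type $m$, the sets $w+\frac12\eta h_mK_0$ are disjoint and lie in $y-2h_mK_1$, so there are at most $(8/\eta)^d$ of them. By the observation, a separated family has at most $\lambda^{-1}(160d/\delta)^{d+1}$ members.

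Take a maximal separated family. If $A\in\mathcal A_\lambda$ has type $m$ and center $w$, some member of type $m$ has a center $w'$ with $w-w'\in\eta h_mK_0$. By convexity,

$$w'+(1-\eta)h_mK_1\subset A\subset w'+(1+2\eta)h_mK_1.$$

Since $w'\in A$, (14) gives $f\le2f(w')$ on $A$, and $h_m^d\le2\lambda/f(w')$. Let $A^-$ be the set on the left, and let $A^+$ be the intersection of the set on the right with $\{f\le2f(w')\}$. This bracket covers $A$ and depends only on $(w',m)$. Finally,

$$P(A^+\setminus A^-)\le4\lambda\{(1+2\eta)^d-(1-\eta)^d\}\le20d\eta\lambda=\delta\lambda.$$

(iii) Fix $x\in I$, and define $h$ by $h^d=2\lambda/f(x)$. Suppose that $x'\in I$ and $P(A_{x,\lambda}\cap A_{x',\lambda})>\delta\lambda$. By (14), both radii are at most $h$, and $f\le2f(x)$ on both windows. Thus $\delta\lambda<4\lambda g((x'-x)/h)$ and $f(x')\le2f(x)$. All such $x'$ lie in a set of probability at most

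$$4\lambda\,|\{g>\delta/4\}|.\tag{16}$$

By Lemma 1, this is at most $4e^{-\ell}\{2\log(4/\delta)\}^d$. Select points of $I$ one at a time, each outside the sets excluded by its predecessors. This can be continued as long as the excluded probability is less than $P(I)$, which proves (iii). □

Apply (iii) with $\delta=\ell^{-2}$. By (13), $d\log\log\ell=o(\ell)$. After discarding points if necessary, we obtain, for each $\lambda\le2b_n$, a set $S_\lambda\subset I$ such that

$$(1-o(1))\ell\le\log\#S_\lambda\le\ell,\qquad P(A_{x,\lambda}\cap A_{x',\lambda})\le\lambda/\ell^2\ \text{ for distinct }x,x'\in S_\lambda.\tag{17}$$

Also, (12) and (13) show that the number of brackets in (ii) is at most

$$e^{3\ell}\delta^{-(d+1)}.\tag{18}$$

### 2.3 Proof of Theorem 1 - I

We first find the extreme counts in the deterministic windows $A_{x,\lambda}$. For $c>0$, consider the interval

$$\Lambda_n(c):=\{\lambda\le2b_n:\ n\lambda\ge c\,\ell_n(\lambda)\}.$$

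Let $\mathbf h(y):=y\log y-y+1$ for $y\ge0$, and $\mathbf h(y):=\infty$ for $y<0$. Define

$$\phi_\pm(s):=\sup\{u\ge0:\mathbf h(1\pm u)\le s\},\qquad D_\pm(\lambda):=k\,\phi_\pm(\ell/k).$$

The functions $\phi_\pm(s)/\sqrt s$ are continuous and positive on $(0,\infty)$, and tend to $\sqrt2$ as $s\downarrow0$. Hence $D_\pm(\lambda)$ has exact order $\sqrt{k\ell}$ on $\Lambda_n(c)$.

**Proposition 1** *For convex $K$ and each $c>0$,*

$$\sup_{\lambda\in\Lambda_n(c)}(k\ell)^{-1/2}\Big|\sup_{x\in I}\pm\nu(A_{x,\lambda})-D_\pm(\lambda)\Big|=o_{\mathbb P}(1).$$

The proof requires two lemmas.

**Lemma 3** *For all $c,\tau>0$, there is an $\varepsilon\in(0,1/2]$ such that the following holds for all large $n$ and all $\lambda\in\Lambda_n(c)$. Let $\mathcal A$ be a class of Borel sets which, for each $0<\delta\le1$, is covered by at most $e^{3\ell}\delta^{-(d+1)}$ brackets of size $\delta\lambda$. Then, with probability at least $1-e^{-\ell}$,*

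$$|\nu(A)-\nu(A')|\le\tau\sqrt{k\ell}\quad\text{for all }A,A'\in\mathcal A\text{ with }P(A\triangle A')\le\varepsilon\lambda.$$

**Proof.** Put $s:=\sqrt{\ell/k}\le c^{-1/2}$, and let $J\ge0$ be the least integer with $4^{-J}\le s$. Then $(1+J)^3s\le C_1$, where $C_1$ depends only on $c$.

For $0\le j\le J$, put $\delta_j:=\varepsilon4^{-j}$, and assign to each $A\in\mathcal A$ a bracket $(A_j^-,A_j^+)$ of size $\delta_j\lambda$ which covers it. For fixed $\varepsilon$ and large $n$, (13) shows that $e^{4(1+j)\ell}$ brackets suffice at level $j$.

Let $\mathcal F_0$ consist of the pairs $(A_0^-,{A'}_0^-)$ with $P(A\triangle A')\le\varepsilon\lambda$. For $j\ge1$, let $\mathcal F_j$ consist of the pairs $(A_j^-,A_{j-1}^-)$. Add to $\mathcal F_J$ the pairs $(A_J^+,A_J^-)$. Then $\#\mathcal F_j\le2e^{8(1+j)\ell}$, and each $(B,B')\in\mathcal F_j$ has $P(B\triangle B')\le5\delta_j\lambda$.

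For such a pair, with $\psi:=\mathbf 1_B-\mathbf 1_{B'}$ and $t\in\mathbb R$,

$$\log\mathbb Ee^{t\{\nu(B)-\nu(B')\}}\le n\int(e^{t\psi}-1-t\psi)\,dP\le3\delta_jkt^2e^{|t|}.$$

Take $t=\pm T(1+j)^3s$, where $T>0$ is a constant. By Markov's inequality, the probability that $|\nu(B)-\nu(B')|$ exceeds

$$e_j:=\sqrt{k\ell}\,\Big\{\frac{10}{T(1+j)^2}+3\varepsilon Te^{C_1T}4^{-j}(1+j)^3\Big\}$$

is at most $2e^{-10(1+j)\ell}$. The sum of these probabilities over all pairs and levels is at most $e^{-\ell}$.

Now observe that

$$|\nu(A)-\nu(A_J^-)|\le|\nu(A_J^+)-\nu(A_J^-)|+\delta_Jk,\qquad \delta_Jk\le\varepsilon\sqrt{k\ell}.$$

Outside the exceptional event, telescoping therefore gives

$$|\nu(A)-\nu(A')|\le4\sum_{j=0}^Je_j+2\varepsilon\sqrt{k\ell}.$$

It remains to choose first $T$ large, and then $\varepsilon$ small. □

The next proof combines a second moment bound with concentration, a device due to Frieze [11].

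**Lemma 4** *Let the sets $S_\lambda$ satisfy (17). For all $c>0$ and $0<\tau<1$, there is a $\beta>0$ such that, for all large $n$ and all $\lambda\in\Lambda_n(c)$,*

$$\mathbb P\Big(\max_{x\in S_\lambda}\pm\nu(A_{x,\lambda})<(1-\tau)D_\pm(\lambda)-2\tau\sqrt{k\ell}\Big)\le2e^{-\beta\ell}.$$

**Proof.** Denote the maximum by $Z$, and put

$$t:=(1-\tau)D_\pm(\lambda),\qquad y:=1\pm t/k,\qquad H:=k\,\mathbf h(y).$$

Then $y\ge\tau$ and $|y-1|=O(\sqrt{\ell/k})=O(1)$. By convexity of $\mathbf h$, we have $H\le(1-\tau)\ell$. The events $E_x:=\{\pm\nu(A_{x,\lambda})\ge t\}$ have a common probability $q$, since each count is binomial with parameters $(n,\lambda)$.

We first bound $q$ from below. Let $y':=y\pm\ell^{1/4}k^{-1/2}$, and let $\mathbb Q$ be the binomial law with parameters $(n,y'\lambda)$. Viewing $E_x$ as a set of values of the count, we get $\mathbb Q(E_x)=1-O(\ell^{-1/2})$ from Chebyshev's inequality. The Kullback–Leibler divergence $\mathcal K$ of $\mathbb Q$ from the binomial $(n,\lambda)$ law satisfies

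$$\mathcal K\le k\,\mathbf h(y')+\frac{k\lambda(y'-1)^2}{1-\lambda}=H+o(\ell).$$

Here we used $\lambda\to0$, and the bound $|\mathbf h'|=O(\sqrt{\ell/k})$ between $y$ and $y'$. The entropy inequality $\mathbb Q(E_x)\log(1/q)\le\mathcal K+\log2$ now gives

$$q\ge e^{-H-o(\ell)}.\tag{19}$$

In particular, $q\,\#S_\lambda\ge1$ for large $n$.

Next, let $N,N'$ be the counts in the windows at distinct points $x,x'\in S_\lambda$. By (17),

$$\mathbb Ey^{N+N'}=\{1+2\lambda(y-1)+P(A_{x,\lambda}\cap A_{x',\lambda})(y-1)^2\}^n\le e^{2k(y-1)+1}.$$

For either sign, $y^{N+N'}\ge y^{2yk}$ on $E_x\cap E_{x'}$. Hence $\mathbb P(E_x\cap E_{x'})\le e^{-2H+1}$. By the Cauchy–Schwarz inequality and (19),

$$\mathbb P(Z\ge t)\ge\frac{(q\,\#S_\lambda)^2}{q\,\#S_\lambda+(\#S_\lambda)^2e^{-2H+1}}\ge e^{-o(\ell)}.\tag{20}$$

Finally, $\mathbb Ee^{\pm\nu(A_{x,\lambda})}\le e^k$, so Jensen's inequality gives $\mathbb EZ\le\ell+k=O(k)$. By Fact 2, there is a $\beta=\beta(c,\tau)>0$ such that

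$$\mathbb P(|Z-\mathbb EZ|\ge\tau\sqrt{k\ell})\le2e^{-\beta\ell}.$$

For large $n$, this is compatible with (20) only if $\mathbb EZ\ge t-\tau\sqrt{k\ell}$. A second application of the same inequality proves the lemma. □

**Proof of Proposition 1.** Fix $0<\tau<1$, and let $\varepsilon$ be at most the value given by Lemma 3. By (18), that lemma applies to $\mathcal A_\lambda$.

Let $\lambda\in\Lambda_n(c)$. Chernoff's bound and the convexity of $\mathbf h$ give, for each $x\in I$,

$$\mathbb P\big(\pm\nu(A_{x,\lambda})\ge(1+\tau)D_\pm(\lambda)\big)\le\exp\big\{-k\,\mathbf h\big(1\pm(1+\tau)D_\pm(\lambda)/k\big)\big\}\le e^{-(1+\tau)\ell}.$$

When $D_-(\lambda)=k$, the event for the minus sign is empty. The set in Lemma 2(i) has at most $e^{(1+o(1))\ell}$ points. We take a union bound over this set, and then apply Lemmas 3 and 4. For some $\beta'>0$, with probability at least $1-4e^{-\beta'\ell}$, we obtain

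$$\Big|\sup_{x\in I}\pm\nu(A_{x,\mu})-D_\pm(\lambda)\Big|\le\tau D_\pm(\lambda)+3\tau\sqrt{k\ell}\quad\text{for all }\mu\in[\lambda,(1+\varepsilon)\lambda].\tag{21}$$

The passage from $\lambda$ to $\mu$ uses $P(A_{x,\mu}\triangle A_{x,\lambda})=\mu-\lambda\le\varepsilon\lambda$.

Let $\lambda$ run through the geometric grid of ratio $1+\varepsilon$ in $\Lambda_n(c)$ which starts at the left endpoint. Since $e^{-\ell}\le\lambda$, the exceptional probabilities sum to $O(b_n^{\beta'})=o(1)$.

The functions $\phi_\pm(s)/\sqrt s$ are uniformly continuous and bounded away from zero on $(0,1/c]$. Thus, for $\varepsilon$ small enough, $|D_\pm(\mu)/D_\pm(\lambda)-1|\le\tau$ in (21). As $\tau$ is arbitrary, the proposition follows. □

### 2.4 Proof of Theorem 1 - II

We now pass from counts to NN radii. The sets $x+hK$ are closed and nested. Hence, for $\mu\le3b_n$,

$$f_{n,\lambda}(x)\ge\frac{\lambda}{R_\mu(x)^d}\iff P_n(A_{x,\mu})\ge\lambda\iff\nu(A_{x,\mu})\ge n(\lambda-\mu).\tag{22}$$

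**Proof of Theorem 1.** By (7) and (12), $\sigma:=\sqrt{2\ell/k}\to0$ uniformly over $\lambda\in[a_n/2,2b_n]$. For $\lambda\in\mathcal H_n$ and $|u|\le2$, put $\mu:=\lambda(1-u\sigma)$. By (14) and (15),

$$\frac1{f(x)}\Big\{\frac{\lambda}{R_\mu(x)^d}-M_\lambda(x)\Big\}=\frac{\lambda\{R_\lambda(x)^d-R_\mu(x)^d\}}{f(x)R_\mu(x)^dR_\lambda(x)^d}=(1+o(1))u\sigma.\tag{23}$$

Moreover, $n(\lambda-\mu)=u\sqrt{2k\ell}$. Proposition 1 gives, uniformly in $\lambda$ and $u$,

$$\sup_{x\in I}\pm\nu(A_{x,\mu})=(1+o_{\mathbb P}(1))\sqrt{2k\ell}.\tag{24}$$

Fix $0<\tau<1$. The following statements hold simultaneously for all $\lambda\in\mathcal H_n$, with probability tending to 1.

By the upper bounds in (24), the conditions in (22) hold for no $x\in I$ when $u=1+\tau$, and for every $x\in I$ when $u=-(1+\tau)$. By (23), both suprema in (8) are then at most $(1+\tau+o(1))\sigma$.

By the lower bounds in (24), the conditions in (22) hold for some $x\in I$ when $u=1-\tau$, and fail for some $x\in I$ when $u=-(1-\tau)$. Both suprema are then at least $(1-\tau-o(1))\sigma$. This proves (8). □

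For the corollary, we need a formula of Barthe and Naor [1].

**Fact 3** *Let $K$ be an $\ell^p$ ball, with $1<p<\infty$. Let $\xi_i:=\mathrm{sign}(G_i)|G_i|^{p-1}$, where the $G_i$ are iid with density proportional to $\exp(-|t|^p)$. Then, with $\mathbf e_1$ the first basis vector,*

$$\frac{\|z\|_*}{\|\mathbf e_1\|_*}=\frac{\mathbb E|\sum_iz_i\xi_i|}{\mathbb E|\xi_1|}.$$

**Proof of Corollary 1.** Theorem 1 states that $T_n^\pm(\lambda)=(1+o_{\mathbb P}(1))\{\ell/\log(1/\lambda)\}^{1/2}$. Since $d=o(\ell)$, (12) gives (9). The upper bound in (9) shows that (10) implies (4). The lower bound, taken at $\lambda=b_n$, gives the converse.

For (11), it suffices to prove that, with absolute constants,

$$\Theta(K)=\tfrac12d\log(d\min(p,d))+O(d).\tag{25}$$

By continuity in $p$, we may assume $1<p<\infty$. We write $\asymp$ for equality up to absolute constant factors.

The norm $\|\cdot\|_*$ is invariant under permutations and sign changes of the coordinates. With $\mathbf 1:=(1,\dots,1)$, this implies

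$$d^{-1}\|z\|_1\|\mathbf 1\|_*\le\|z\|_*\le\|z\|_\infty\|\mathbf 1\|_*.$$

Taking volumes of unit balls, we get $\Theta(K)=d\log\|\mathbf 1\|_*+O(d)$. The volume formula for $\ell^p$ balls and Stirling's formula give

$$\|\mathbf e_1\|_*=\frac{\Gamma(1+d/p)^{(d-1)/d}}{\Gamma(1+(d-1)/p)}\asymp1.$$

For $r=1,2,4$, we have $\mathbb E|\xi_1|^r=\Gamma(r-(r-1)/p)/\Gamma(1/p)\asymp1/p$. Thus $W:=\sum_i\xi_i$ satisfies $\mathbb EW^2\asymp d/p$ and $\mathbb EW^4\asymp d/p+(d/p)^2$. The inequalities

$$\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\le\mathbb E|W|\le\min\{(\mathbb EW^2)^{1/2},\,d\,\mathbb E|\xi_1|\}$$

show that $\mathbb E|W|\asymp\min(\sqrt{d/p},d/p)$. By Fact 3, $\|\mathbf 1\|_*\asymp\{d\min(p,d)\}^{1/2}$, which proves (25). □

### 2.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** In this proof, set $\ell:=\log(1/\lambda)+\Theta(\mathbb B)$, and let $\|\cdot\|_*$ be the norm (5) associated with $\mathbb B$. The function $g$ still refers to $K$. Relations (13)–(16), (22) and (23), as well as Lemmas 3 and 4, do not use the convexity of $K$. We first recover (17).

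Let $0<\delta<1$ and $E:=\{g>\delta\}$. Let $E^*=r\,\Pi^*\mathbb B$ be the centered Euclidean ball with the same volume as $E$. Riesz's rearrangement inequality (Theorem 3.7 in [15]) gives the second inequality below, and Lemma 1 gives the third:

$$\delta|E|\le\int_E|K\cap(K+z)|\,dz\le\int_{E^*}|\mathbb B\cap(\mathbb B+z)|\,dz\le\int_{E^*}e^{-\|z\|_*}dz.$$

For $0<v<1$, the last integral is at most $(v^d+e^{-vr})|E|$. Taking $v^d=\delta/2$, we obtain $vr\le\log(2/\delta)$. Therefore

$$|\{g>\delta\}|\le(2/\delta)\{2\log(2/\delta)\}^de^{-\Theta(\mathbb B)}.$$

Insert this estimate in (16), and repeat the selection in Lemma 2(iii) with overlap $\lambda/\ell^2$. The additional factor of order $\ell^2$ is $e^{o(\ell)}$, so we again obtain sets $S_\lambda$ satisfying (17).

Since windows at a given point are nested, the class $\{A_{x,\mu}:x\in S_\lambda,\ \lambda\le\mu\le3\lambda/2\}$ is covered by at most $e^\ell/\delta$ brackets of size $\delta\lambda$. Lemma 3 therefore applies to it. Together with Lemma 4, this shows that, for each $\tau\in(0,1)$, some $\varepsilon,\beta'>0$, and each $\lambda\in\Lambda_n(1)$,

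$$\inf_{\lambda\le\mu\le(1+\varepsilon)\lambda}\ \sup_{x\in I}\pm\nu(A_{x,\mu})\ge(1-\tau)D_\pm(\lambda)-3\tau\sqrt{k\ell}$$

with probability at least $1-3e^{-\beta'\ell}$. Summing over a geometric grid, as in Proposition 1, gives the lower bounds in (24).

The last paragraph of the proof of Theorem 1 uses only these lower bounds, together with (22) and (23). Since $\ell=(1+o(1))\{\log(1/\lambda)+\frac12d\log d\}$, the theorem follows. □

**Proof of Theorem 3.** In cases (i) and (ii), we have $n\lambda_n=O(\log n+d\log d)$, so that $\lambda_n=o(b_n)$.

(i) Fix $\rho>0$, and put $\mu:=\lambda_n/\rho$. Then $n\mu/\ell_n(\mu)\to c/\rho$, and Proposition 1 gives

$$\frac1{n\mu}\sup_{x\in I}\pm\nu(A_{x,\mu})\xrightarrow{\mathbb P}\phi_\pm(\rho/c).$$

By (14), $\lambda_n/R_\mu(x)^d=(\rho+o(1))f(x)$. By (22), $f_{n,\lambda_n}(x)$ reaches this level if and only if $\nu(A_{x,\mu})\ge n\mu(\rho-1)$.

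Note that $\mathbf h(\rho)/\rho=\log\rho+1/\rho-1$. Hence $\rho-1<\phi_+(\rho/c)$ when $1<\rho<\rho_+$, and the reverse strict inequality holds when $\rho>\rho_+$. With probability tending to 1, the level is thus reached somewhere in the first case, and nowhere in the second. This gives the limit of the supremum.

Likewise, $1-\rho<\phi_-(\rho/c)$ when $\rho_-<\rho<1$, and the reverse strict inequality holds when $\rho<\rho_-$. This gives the limit of the infimum.

(ii) For large $n$, there is a unique $\mu\in[1/n,b_n]$ with $n\mu=\ell_n(\mu)/2$. For each fixed $C>0$, we have $nC\lambda_n/\ell_n(C\lambda_n)\to0$. Since $n\lambda/\ell_n(\lambda)$ increases with $\lambda$, it follows that $\lambda_n/\mu\to0$.

Write $\ell=\ell_n(\mu)$, and take $S_\mu$ as in (17). Each window $A_{x,\mu}$, $x\in S_\mu$, is empty with probability $q=(1-\mu)^n=e^{-(1+o(1))\ell/2}$. Thus $q\,\#S_\mu\to\infty$. Two distinct such windows are both empty with probability at most

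$$(1-2\mu+\mu/\ell^2)^n\le q^2\exp\Big\{\frac{n\mu}{\ell^2(1-\mu)^2}\Big\}=(1+o(1))q^2.$$

By Chebyshev's inequality, some window is empty with probability tending to 1. At the corresponding point $x$, (14) and (22) give $f_{n,\lambda_n}(x)/f(x)\le(1+o(1))\lambda_n/\mu\to0$.

(iii) Sufficiency follows from Theorem 1 with $a_n=\lambda_n$, since $M_{\lambda_n}/f\to1$ uniformly on $I$ by (14).

Conversely, the proofs of (i) and (ii) apply along subsequences. Uniform relative consistency therefore forces $n\lambda_n/\ell_n(\lambda_n)\to\infty$. By (13),

$$\log n+d\log d=\log(n\lambda_n)+O(\ell_n(\lambda_n)),$$

and the right-hand side is then $o(n\lambda_n)$. □
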